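# ON OPTIMAL TAXES AND SUBSIDIES FOR ARBITRARY LINEAR TARGETS: A CONCENTRATION INEQUALITY WITH APPLICATION TO JOB MATCHING UNDER RANDOM TASTES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a job market with quasi-linear utilities and gross substitutes, a government that knows all valuations can implement bounds on each firm's headcount by optimal taxes/subsidies (Yokote 2020). For other targets, every tax rate may miss by a constant fraction of the market. We show that this failure disappears when workers have independent random tastes. We assume that taste densities are within a constant factor of the logit density, that marginal revenues have bounded spread, and that each worker's outside option remains non-negligible after transfers. Our tool is a Bernstein inequality for the equilibrium matching, with a constant independent of the numbers of workers and firms. There are two main results on linear targets, which may overlap arbitrarily. (i) If the targets are strictly feasible, a policy fixed before tastes are realized attains at least the expected constrained-efficient welfare. Up to logarithmic terms, it misses each target by at most the square root of the expected number of hires that the target counts. (ii) If valuations are observed, the number of targets is fixed, and the optimal rates are bounded, the error is logarithmic in the size of the market.

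**Keywords:** Job matching, taxation, discrete convex analysis, concentration of measure.

**JEL Classification Numbers:** C61, C78, D47, H21.

## 1. INTRODUCTION

A government that wants to change who works where can announce a numerical goal and pursue it with taxes/subsidies, leaving hiring decisions to the market (cf. Baumol and Oates 1971). Such goals often cut across firms and across each other, as in the following cases:

- a floor on the number of doctors in each rural region, combined with a ceiling for each specialty;
- a minimum share of workers with disabilities at each firm;
- a nationwide minimum for the number of women in an occupation.

Yokote (2020) proves a discrete saddle-point theorem and derives optimal taxes/subsidies from it. In his application, the goal is a floor and a ceiling on each firm's headcount, and the government knows all valuations. None of the three goals above has that form, and the obstacle to covering them is real. Even under gross substitutes, an arbitrarily small change in a tax can reassign every worker, so that no rate comes close to the target (Example 1).

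We show that independent idiosyncratic tastes rule out such reshuffling. As a result, both the restriction on targets and the need to observe tastes can be dropped, at the cost of a small error.

We retain quasi-linearity and gross substitutes, and we add three assumptions:

1. Workers' tastes are independent, with densities within a constant factor of a logit density.
2. A worker's marginal revenue at a firm varies within a bounded range.
3. Each worker has a non-negligible probability of preferring her outside option, even at the highest salaries that firms could pay after transfers.

The market is finite and need not be a replica economy. Every agent may be different, and firms may be of any size.

The first part of the paper develops the mathematical tool. Consider any set of worker–firm pairs, and suppose that $m$ of them are matched in expectation. Theorem 1 says that the realized number obeys the same Bernstein inequality as a sum of independent indicators with mean $m$, up to a constant. The constant does not depend on the size of the market, however much larger than $m$ that is.

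The second part turns to taxation. Theorem 2 concerns a government that knows the distribution of tastes but not their realization. For example, it can use taxes to implement any $q$ overlapping positive ceilings, without loss of expected welfare, so that with high probability a ceiling $b$ is exceeded by $O(\sqrt{b\log(2q)}+\log(2q))$. The order $\sqrt b$ cannot be improved. Theorem 3 concerns a government that observes valuations and whose optimal rates are bounded. For a fixed number of targets, the error is then logarithmic in market size.

This paper belongs to the literature on job matching under constraints. Kojima et al. (2020, 2024) identify the constraints and transfer policies that preserve substitutes, and Jalota et al. (2022) give conditions on constraints and preferences under which equilibria exist. The closest tax result is due to Matsushita et al. (2022), who obtain optimal regional taxes under random tastes. They work with a continuum of agents of finitely many types, following Choo and Siow (2006) and Galichon and Salanié (2022), so realized and expected quantities coincide by assumption. Our duality step is of the same standard kind. What is new is the control of the realized finite market. Rounding methods such as that of Chekuri et al. (2011) also produce matchings close to linear targets, but those matchings need not be equilibria.

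The paper also contributes to the study of random matching markets. Schwartz and Song (2021) prove a concentration inequality for stable matchings without transfers, assuming that colleges' preferences are responsive and strongly correlated. Hsu et al. (2016) bound demand at posted prices, whereas our salaries adjust to clear each realized market. For one-to-one matchings in graphs with random weights, the related question of correlation decay is studied by Lam and Sen (2025); see also the recent preprint arXiv:2612.23299 on bipartite graphs. We know of no earlier inequality like Theorem 1 for equilibrium matchings under gross substitutes.

Section 2 states the concentration inequality, and Section 3 applies it to taxes/subsidies. Section 4 concludes. The proofs are collected in Section 5.

## 2. MATHEMATICAL PRELIMINARY: A CONCENTRATION INEQUALITY

Let $D$ and $H$ be nonempty finite sets of **doctors** and **hospitals**. Put $n=|D|$, $\Omega=D\times H$, and $\bar H=H\cup\{h_0\}$, where $h_0$ is the outside option. A **matching** is a map $\mu:D\to\bar H$. We identify it with the set of pairs $(d,h)\in\Omega$ such that $\mu(d)=h$, and we write $\mu(h)$ for the set of doctors assigned to $h$. For a vector $x$ and a set $A$ of its indices, $x(A)$ is the sum of the coordinates in $A$, and $\mathbb 1^A$ is the characteristic vector of $A$.

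Each hospital has a nonrandom **revenue function** $v_h:2^D\to\mathbb R$. Throughout, it is **$M^\natural$-concave**: for all $T,T'\subseteq D$ and $d\in T'\setminus T$,

$$v_h(T)+v_h(T')\le\max\Big\{v_h(T+d)+v_h(T'-d),\ \max_{d'\in T\setminus T'}\big[v_h(T+d-d')+v_h(T'-d+d')\big]\Big\}.\tag{1}$$

This is equivalent to the gross substitutes condition (Fujishige and Yang 2003). Let $\underline p_{dh}$ and $\bar p_{dh}$ be the minimum and the maximum of $v_h(T+d)-v_h(T)$ over $T\subseteq D-d$.

Each doctor has a random **valuation** $v_d\in\mathbb R^H$, with $v_d(h_0)=0$. Valuations are independent across doctors. **Welfare** is

$$\mathbf V(\mu)=\sum_{d\in D}v_d(\mu(d))+\sum_{h\in H}v_h(\mu(h)).$$

We study the maximizer of $\mathbf V(\mu)+t(\mu)$ for a nonrandom $t\in\mathbb R^\Omega$.

The **logit law** with location $u_d\in\mathbb R^H$ is the law of

$$\big(u_{dh}+\log(\xi_{h_0}/\xi_h)\big)_{h\in H},$$

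where the $\xi_h$, $h\in\bar H$, are independent exponential variables with mean one. Thus money is measured in units of the scale of the taste shocks. Set

$$\pi_{dh}=\exp(u_{dh}+\bar p_{dh}+t_{dh}),\qquad \pi_d=\sum_{h\in H}\pi_{dh}.$$

For $K\ge1$, the market is **$K$-regular at $t$** if, for some locations $u_d$, every doctor satisfies the following:

- **(A1)** The law of $v_d$ has a density between $1/K$ and $K$ with respect to the logit law with location $u_d$.
- **(A2)** $\bar p_{dh}-\underline p_{dh}\le\log K$ for all $h\in H$.
- **(A3)** $\pi_d\le K$.

Under the logit law, $\pi_d$ is the odds that $d$ would work if every hospital offered her its highest marginal revenue plus the transfer. Suppose that tastes are logit and that marginal revenues and transfers are bounded. Then $K$ is independent of market size whenever the sums $\sum_h e^{u_{dh}}$ are bounded. This covers markets with a few large hospitals, markets in which each doctor is attracted by a few of many hospitals, and dense markets with $u_{dh}=-\log|H|+O(1)$.

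By (A1), distinct matchings almost surely have distinct values of $\mathbf V+t$. We call such a profile of valuations **generic**. Below, $C$ denotes a constant that depends only on $K$ and may differ between statements.

**Theorem 1 (Bernstein Inequality for Matchings).** *Suppose that the market is $K$-regular at $t$, and let $\mu$ maximize $\mathbf V+t$. Let $A\subseteq\Omega$ and $m=\mathbb E|\mu\cap A|$. Let $\varphi$ be a nonrandom function on matchings such that*

$$|\varphi(\nu)-\varphi(\nu')|\le|(\nu\triangle\nu')\cap A|\quad\text{for all }\nu,\nu'.$$

*Then, for every $x>0$,*

$$\Pr\Big(|\varphi(\mu)-\mathbb E\varphi(\mu)|>C\big(\sqrt{mx}+x\big)\Big)\le2e^{-x}.$$

*Proof.* See Section 5.1. □

One step of the proof is of separate interest. It says that $k$ entrants displace only $O(k)$ incumbents.

**Proposition 1 (Displacement by Entrants).** *Let $S\subseteq D$. Suppose that the doctors outside $S$ satisfy (A1) and (A3), and that the valuations of those in $S$ have arbitrary densities. Let $N$ be the number of doctors outside $S$ whose assignment under the maximizer of $\mathbf V+t$ changes when $S$ is withdrawn from the market. Then $\mathbb E\exp\big(N/(4K^3)\big)\le e^{|S|}$.*

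*Proof.* See Section 5.1.3. □

## 3. OPTIMAL TAXES/SUBSIDIES FOR ARBITRARY LINEAR TARGETS

### 3.1. Framework

A **transfer policy** $t\in\mathbb R^\Omega$ pays hospital $h$ the amount $t_{dh}$ for hiring $d$. Let $s\in\mathbb R^\Omega$ be a salary system, with $s_{dh_0}=0$. The triple $(\mu,s,t)$ is an **uncompelled competitive equilibrium** if

- each $\mu(d)$ maximizes $v_d(h)+s_{dh}$ over $h\in\bar H$, and
- each $\mu(h)$ maximizes $v_h(T)+\sum_{d\in T}(t_{dh}-s_{dh})$ over $T\subseteq D$.

We then call $\mu$ an **equilibrium matching** under $t$.

**Proposition 2 (Kelso and Crawford 1982; Hatfield et al. 2013).** *For every profile and every $t$, an equilibrium exists. The equilibrium matchings are exactly the maximizers of $\mathbf V+t$, and every equilibrium salary system supports all of them.*

The government has $q\ge1$ **targets**

$$g_j(\mu)=b_j-a_j(\mu)\ge0,\qquad j=1,\dots,q,$$

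where $b_j\in\mathbb R$ and $a_j\in[-1,1]^\Omega$. Let $A_j$ be the support of $a_j$. Ceilings, floors, and share requirements all have this form, and we impose no relation between different targets. A vector of **rates** $\lambda\in\mathbb R^q_+$ defines the policy $t^\lambda=-\sum_j\lambda_ja_j$. Its equilibrium matchings are the maximizers of the Lagrange function

$$L(\mu,\lambda)=\mathbf V(\mu)+\sum_{j=1}^q\lambda_jg_j(\mu).$$

### 3.2. Approximately Optimal Policies

Let $\Delta\in\mathbb R^q_+$. We say that $\lambda$ is **$\Delta$-optimal** at a profile if every equilibrium matching $\mu$ under $t^\lambda$ satisfies, for all $j$,

$$g_j(\mu)\ge-\Delta_j\qquad\text{and}\qquad\big[\lambda_j>0\Longrightarrow g_j(\mu)\le\Delta_j\big].$$

Only the target levels are approximate here. Agents optimize exactly, the market clears exactly, and the outcome is exactly efficient for nearby levels.

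**Lemma 1.** *Let $\lambda$ be $\Delta$-optimal and let $\mu$ be an equilibrium matching under $t^\lambda$. There are levels $b'_j$ with $|b'_j-b_j|\le\Delta_j$ for which $(\mu,\lambda)$ is a saddle point of the Lagrange function. In particular, $\mu$ maximizes welfare subject to the targets with levels $b'$.*

*Proof.* Set $b'_j=a_j(\mu)$ if $\lambda_j>0$ or $g_j(\mu)<0$, and $b'_j=b_j$ otherwise. Then $\mu$ is feasible, complementary slackness holds, and $\mu$ still maximizes the Lagrange function. □

Without random tastes, even a single target can force a large $\Delta$. We adapt the familiar even-cycle obstruction from matroid intersection (see Bérczi et al. 2026).

**Example 1.** Let $n$ be a multiple of $4$. Positions $1,\dots,n$ lie on a circle. Hospital 1 owns the odd positions and hospital 2 owns the even ones. Doctor $i$ can fill position $i$ or $i+1$. A hospital's revenue is twice the largest number of its positions that its hires can fill. This is a multiple of a matroid rank function, so it satisfies (1). All valuations equal $-1$, except that odd doctors value hospital 1 at $-1/2$. The target is that hospital 1 hires at most $n/4$ odd doctors.

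Two matchings fill all positions, and at every rate one of them gives each doctor her largest possible post-tax surplus. Hence no other matching is ever an equilibrium. The first, which is the unique equilibrium at $\lambda=0$, exceeds the ceiling by $n/4$. The second falls short of it by $n/4$. Thus no rate is $\Delta$-optimal with $\Delta<n/4$.

The shortfall is costly. The second matching has welfare $n$. Sending each doctor $i<n/2$ to position $i$, and each doctor $n/2\le i<n$ to position $i+1$, is feasible and yields $n+n/8-1$. ■

If logit shocks are added to this example, it becomes $K$-regular at every $t^\lambda$, with $K$ independent of $n$.

### 3.3. Main Theorems

First suppose that the government must choose $\lambda$ before valuations are drawn. Define

$$F(\lambda)=\mathbb E\max_\mu L(\mu,\lambda).$$

The targets are **strictly feasible** if some lottery over matchings gives every $g_j$ a positive expectation.

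**Theorem 2 (Optimal Policy with Unobserved Tastes).** *Suppose that (A1) holds and that the targets are strictly feasible. Then $F$ has a minimizer $\lambda^*$ on $\mathbb R^q_+$. Let $\mu^*$ be the equilibrium matching under $t^{\lambda^*}$, and put $m_j=\mathbb E|\mu^*\cap A_j|$.*

*(i) For all $j$, $\mathbb Eg_j(\mu^*)\ge0$ and $\lambda_j^*\,\mathbb Eg_j(\mu^*)=0$. Moreover, $\mathbb E\mathbf V(\mu^*)\ge\mathbb E\mathbf V(\nu)$ for every rule $\nu$ that selects a matching as a function of the profile and meets the targets in expectation.*

*(ii) Suppose also that the market is $K$-regular at $t^{\lambda^*}$, and let $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, the rates $\lambda^*$ are $\Delta$-optimal for*

$$\Delta_j=C\Big(\sqrt{m_j\log(2q/\varepsilon)}+\log(2q/\varepsilon)\Big).$$

*Proof.* See Section 5.2. □

The comparison in (i) includes any planner who observes all valuations and enforces the targets by compulsion. For ceilings, the hypotheses can be checked on the untaxed market.

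**Corollary 1 (Overlapping Ceilings).** *Suppose that the market is $K$-regular at $t=0$. Consider any ceilings $|\mu\cap A_j|\le b_j$ with $A_j\subseteq\Omega$ and $b_j>0$. Then the conclusions of Theorem 2 hold, with $b_j$ in place of $m_j$.*

*Proof.* The empty matching shows strict feasibility. Taxes only lower $\pi_d$, so regularity is preserved. Part (i) gives $m_j\le b_j$. □

**Remark 1.** The square root is necessary. Take one hospital with zero revenue, logit tastes with location zero, and a ceiling $b\le n/4$. At any rate fixed in advance, the number of hires is binomial. As $b\to\infty$, it lies within $o(\sqrt b)$ of $b$ with vanishing probability, and at rate zero it is close to $n/2$. ■

We now allow the rates to depend on the profile. The next theorem is an approximate saddle-point theorem that requires no hierarchical structure.

**Theorem 3 (Saddle Points with Observed Tastes).** *Suppose that the market is $K$-regular at $t^\lambda$ for every $\lambda\in[0,\bar\lambda]^q$. Let $\varepsilon\in(0,1)$ and*

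$$\ell=q\log\big(3|\Omega|\,q\,(1+\bar\lambda)/\varepsilon\big).$$

*Draw two independent profiles. With probability at least $1-\varepsilon$, the following hold simultaneously for all $\lambda\in[0,\bar\lambda]^q$ and all levels $b$.*

*(i) At the first profile, any two equilibrium matchings under $t^\lambda$ differ in at most $C\ell$ pairs.*

*(ii) If $\lambda$ minimizes $\max_\mu L(\mu,\cdot)$ over $\mathbb R^q_+$ at the first profile, then it is $\Delta$-optimal there with $\Delta_j=C\ell$.*

*(iii) If $\lambda$ is $\Delta$-optimal at the first profile, then it is $\Delta'$-optimal at the second, where $\Delta'_j=\Delta_j+C(\sqrt{n\ell}+\ell)$.*

*Proof.* See Section 5.3. □

By (iii), rates that worked for one cohort of doctors can be reused for the next, without knowledge of the distribution of tastes.

**Remark 2.** Suppose that the market is $K$-regular at $0$. Then it is $Ke^c$-regular at any policy that pays at most $c\ge0$ per hire. The usual Slater argument bounds the rates. If a matching has slack at least $c_1n$ in every target and loses at most $c_2n$ of unconstrained welfare, then every minimizer in Theorem 3(ii) satisfies $\sum_j\lambda_j\le c_2/c_1$. The same holds in Theorem 2, with a rule and expectations in place of a matching. ■

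**Remark 3.** Gross substitutes cannot simply be omitted. Take one hospital with $v_h(T)=2\max\{|T|-n/2,0\}$, logit tastes with location zero, and the ceiling $n/2$. Conditions (A1)–(A3) hold with $K=e^2$ at every rate.

An equilibrium matching employs either $\{d:v_d(h)>\lambda\}$ or $\{d:v_d(h)>\lambda-2\}$, up to ties. By the uniform law of large numbers, the switch between the two occurs at $\lambda=1+o(1)$. Employment there jumps from about $ne/(1+e)$ to about $n/(1+e)$. Hence every rate has an error of order $n$, with probability tending to one. ■

## 4. CONCLUDING REMARKS

For targets other than headcounts, gross substitutes alone do not make taxes reliable (Example 1), and neither do independent tastes alone (Remark 3). Under our regularity conditions, the two together do. In addition, the observed slack $g(\mu)$ is an unbiased estimate of $\nabla F$. The adjustment of rates proposed by Baumol and Oates (1971) is therefore a stochastic gradient method, and Theorem 1 bounds its noise.

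Our constants are polynomial in $K$, and hence exponential in the ratio of the spread of marginal revenues to the scale of tastes. We have not tried to optimize them. We do not know whether (A3) is necessary, or whether the results extend to income effects.

## 5. THE APPENDICES

### 5.1. Proof of Theorem 1

We absorb $t$ into the revenue functions. This preserves (1), (A2), and the numbers $\pi_{dh}$. For $D'\subseteq D$, let $\mu[D']$ be the welfare-maximizing matching among those that employ only doctors in $D'$.

#### 5.1.1. Sketch of the proof

We withdraw a random fraction $\delta$ of the doctors and show that $O(\delta m)$ pairs of $A$ change, in the sense of an exponential moment. There are four steps.

1. An entrant displaces incumbents along a chain. The part of the chain that precedes a doctor does not depend on where she goes next.
2. It follows that the changes in $A$ are comparable to the number of exits to the outside option within a suitable group of doctors.
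3. We bound those exits by offering the group a small fictitious employment bonus and measuring its effect on everyone else's payoff.
4. Reverse hypercontractivity turns the resulting estimate into concentration.

Several ingredients have precedents. Claim 1 is a form of the augmenting-path structure of valuated matroid intersection (see Murota 2003). The idea that a chain may stop at each step comes from the rejection-chain arguments of Immorlica and Mahdian (2005) and Kojima and Pathak (2009). Combining monotone thresholds with a conserved count is familiar from the cavity method (Salez 2013).

#### 5.1.2. Preliminaries: chains of displacement

**Claim 1.** *Let the profile be generic. Let $e\notin D'$, $\mu=\mu[D']$, and $\nu=\mu[D'+e]$. The doctors $d\in D'$ with $\mu(d)\ne\nu(d)$ can be listed as $d_1,\dots,d_k$ so that:*

*(a) all of them are employed under $\mu$, and all except possibly $d_k$ are employed under $\nu$;*

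*(b) $\mu[D'+e-d_i]$ agrees with $\nu$ on $e,d_1,\dots,d_{i-1}$, and with $\mu$ outside $\{e,d_1,\dots,d_i\}$.*

*Proof.* If $\nu$ does not employ $e$, then $\nu=\mu$. Otherwise, lower every $v_e(h)$, $h\in H$, by $\mathbf V(\nu)-\mathbf V(\mu)$. Then $\mu$ and $\nu$ are the only maximizers in the market $D'+e$. By Proposition 2, one salary system $s$ supports both.

Let $\mathcal X$ be the family of sets of pairs that give every hospital a bundle it demands at $s$. By (1), if $X\in\mathcal X$ and $\omega\in\nu\setminus X$, then

$$X+\omega\in\mathcal X\quad\text{or}\quad X+\omega-\omega'\in\mathcal X\text{ for some }\omega'\in X\setminus\nu.\tag{2}$$

A matching in $\mathcal X$ that assigns every $d$ to $\mu(d)$ or $\nu(d)$ is an equilibrium matching. If it employs $e$, it must therefore be $\nu$.

Set $d_0=e$ and $X_0=\mu$. Suppose that $X_i\in\mathcal X$ agrees with $\nu$ on $d_0,\dots,d_{i-1}$, leaves $d_i$ unemployed, and agrees with $\mu$ elsewhere. If $\nu(d_i)=h_0$, then $X_i=\nu$ and we stop. Otherwise apply (2) to $\omega=(d_i,\nu(d_i))$. In the first case, $X_i+\omega=\nu$ and we stop. In the second case, $\omega'=(d_{i+1},\mu(d_{i+1}))$ for a new doctor $d_{i+1}$, and we set $X_{i+1}=X_i+\omega-\omega'$. The procedure terminates, which proves (a).

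For $i\ge1$, the matching $X_i$ is an equilibrium at $s$ in the market $D'+e-d_i$, so it is a maximizer there. It employs $e$, so it remains a maximizer when $v_e$ is restored. This proves (b). □

For $d\in D'$, define her **shadow salary** at $h$ by

$$p_{dh}(D')=\max_{\mu(d)=h}\big[\mathbf V(\mu)-v_d(h)\big]-\max_{\mu(d)=h_0}\mathbf V(\mu),$$

where the matchings employ only doctors in $D'$. These salaries do not depend on $v_d$, and $\mu[D'](d)$ maximizes $v_d(h)+p_{dh}(D')$.

**Claim 2.** *For $d\in D'$ and $h\in H$, we have $\underline p_{dh}\le p_{dh}(D')\le\bar p_{dh}$. For $e\notin D'$, we have $p_{dh}(D'+e)\le p_{dh}(D')$.*

*Proof.* The first statement follows by adding or deleting the pair $(d,h)$. Suppose that the second fails. Choose $v_d(h)$ strictly between $-p_{dh}(D'+e)$ and $-p_{dh}(D')$, and make the other coordinates of $v_d$ very low. Then $d$ is unemployed in $D'$ and employed in $D'+e$. This persists under a small perturbation to a generic profile, contradicting Claim 1(a). □

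Under the logit law, and given her shadow salaries, $d$ chooses $h$ with probability $w_h/(1+\sum_{h'}w_{h'})$. Here $w_h=e^{u_{dh}+p_{dh}}\in[\pi_{dh}/K,\pi_{dh}]$. By (A1) and (A3), it follows that

$$\pi(A)\equiv\sum_{(d,h)\in A}\pi_{dh}\le2K^3m.\tag{3}$$

#### 5.1.3. Moves and exits

**Claim 3.** *Let $d$ satisfy (A1). Fix salary vectors $\bar p_d\ge p^0\ge\dots\ge p^i$ with $i\ge1$, and let $c_l\in\bar H$ be her choice at $p^l$. For every sequence $\eta\in H^i$ and every hospital $h$ that does not occur in $\eta$,*

$$\Pr\big((c_0,\dots,c_{i-1})=\eta,\ c_i=h\big)\le K^2\pi_{dh}\Pr\big((c_0,\dots,c_{i-1})=\eta,\ c_i=h_0\big).$$

*Proof.* By (A1), it suffices to treat the logit law, without the factor $K^2$. Put $w^l_h=e^{u_{dh}+p^l_h}\le\pi_{dh}$ and $w^l_{h_0}=1$. The choice $c_l$ minimizes $\xi_h/w^l_h$.

Let $R$ be the set of hospitals in $\eta$, and condition on $(\xi_h)_{h\in R}$. The numbers $\zeta_l=\min_{h\in R}\xi_h/w^l_h$ are nondecreasing in $l$. Up to null sets, the event that the history is $\eta$ is either empty or equal to

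$$\Big\{\xi_h>\max_{l<i}w^l_h\zeta_l\ \text{ for all }h\in\bar H\setminus R\Big\}.$$

Given this event, the variables $Y_h=\xi_h/w^i_h$, $h\in\bar H\setminus R$, are independent and exceed $\zeta_{i-1}$. Above $\zeta_{i-1}$, the hazard rate of $Y_{h_0}$ is exactly one, and that of any other $Y_h$ is at most $\pi_{dh}$. For $h\in\bar H\setminus R$, the conditional probability of $c_i=h$ is

$$\int_{\zeta_{i-1}}^{\zeta_i}(\text{hazard rate of }Y_h\text{ at }x)\,\Pr\big(\min_{h'}Y_{h'}>x\big)\,dx.$$

Comparing the integrands proves the claim. □

We now associate a group of doctors with $A$. Define

$$z_d=\max_{h\in H}\big(v_d(h)+\bar p_{dh}\big),\qquad R_d=\{h\in H:v_d(h)+\bar p_{dh}\ge z_d-\log K\}.$$

By (A2) and Claim 2, no $\mu[D']$ assigns $d$ to a hospital outside $R_d$.

Let $\pi_d(A)=\sum_{h:(d,h)\in A}\pi_{dh}$. **Mark** each doctor with probability $\pi_d(A)/\pi_d$, independently of everything else. Let $B$ be the set of doctors $d$ who are marked or who have $(d,h)\in A$ for some $h\in R_d$. Under the logit law,

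$$\Pr(h\in R_d)=\frac{K\pi_{dh}}{K\pi_{dh}+\pi_d-\pi_{dh}}\le\frac{K\pi_{dh}}{\pi_d}.$$

Thus doctors belong to $B$ independently, and

$$\Pr(d\in B)\le2K^2\pi_d(A)/\pi_d.\tag{4}$$

Fix $S=\{e_1,\dots,e_k\}$ and put $D_i=(D\setminus S)\cup\{e_1,\dots,e_i\}$. An incumbent $d\in D\setminus S$ **moves** at stage $i$ if $\mu[D_i](d)\ne\mu[D_{i-1}](d)$. We order the moves by stage, and within a stage as in Claim 1. An unemployed incumbent never moves again. A move of $d$ is **relevant** if at least one of the following holds:

- it is her first move, and she leaves a pair in $A$;
- she enters a pair in $A$ that she has never occupied before;
- she is marked and moves to $h_0$.

Let $N$ be the number of relevant moves, and let $N_0$ be the number of those that lead to $h_0$. Put $\kappa=1/(2K^3)$.

**Claim 4.** *For every $c>0$, we have $\mathbb E\exp\big(\kappa(1-e^{-c})N-cN_0\big)\le1$.*

*Proof.* Write $\gamma=\kappa(1-e^{-c})$. For a given move, let $M$ be the value of $e^{\gamma N-cN_0}$ computed from the preceding moves only. By telescoping,

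$$e^{\gamma N-cN_0}-1=\sum_{\text{relevant moves}}M\cdot\big(e^{\gamma-c\,\mathbb 1\{\text{the move leads to }h_0\}}-1\big).$$

We group the terms by the doctor $d$, the stage $i$, and her history $\eta\in H^i$ at stages $0,\dots,i-1$. It suffices to show that each group has nonpositive expectation.

Condition on the valuations and marks of all doctors other than $d$. Her shadow salaries are then fixed, and they are nonincreasing by Claim 2. The factor $M$ is constant on the event that she has history $\eta$ and moves at stage $i$, for three reasons:

- For $l<i$, the matching $\mu[D_l]$ is the best one that assigns $d$ as $\eta$ prescribes.
- By Claim 1(b), the moves preceding hers in stage $i$ can be read off from $\mu[D_{i-1}]$ and $\mu[D_i-d]$.
- Her own mark has not yet mattered, because she has not moved to $h_0$.

Let $P_0$ and $P_1$ be the probabilities that she has history $\eta$ and makes a relevant move at stage $i$ to $h_0$ and to a hospital, respectively. Let $P$ be the probability of history $\eta$ followed by $h_0$.

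If $\eta$ is constant and its pair lies in $A$, then $P_0=P$, and Claim 3 gives $P_1\le K^2\pi_dP$. Otherwise $P_0=P\pi_d(A)/\pi_d$, and Claim 3 gives $P_1\le K^2\pi_d(A)P$. In both cases $P_1\le K^3P_0$, so $P_0\ge\kappa(P_0+P_1)$. The conditional expectation of the group is therefore

$$M\big[e^\gamma(P_1+e^{-c}P_0)-(P_0+P_1)\big]\le M(P_0+P_1)\big[e^\gamma(1-\gamma)-1\big]\le0.\qquad\square$$

*Proof of Proposition 1.* The proof of Claim 4 uses only genericity and the incumbents' conditions (A1) and (A3). Take $A=\Omega$ and $c=1$. Every incumbent whose assignment changes makes a relevant move, and $N_0\le|S|$ by Claim 1(a). Finally, $\kappa(1-e^{-1})\ge1/(4K^3)$. □

#### 5.1.4. Exits from the group $B$

Let $y_d$ consist of $R_d$ and $(v_d(h)-z_d)_{h\in R_d}$. In this subsection, all probabilities are conditional on the marks and on $(y_d)_{d\in D}$. Then $B$ is fixed and the $z_d$ are independent. Put $\alpha=1/(2K^4)$ and $\beta_d=3K^3\pi_d$.

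**Claim 5.** *The variable $z_d$ has a positive density. Its hazard rate is at least $\alpha$ on $[0,\infty)$, its density is at most $\beta_d$ on $[-1,\infty)$, and $\Pr(z_d>0)\le\beta_d$.*

*Proof.* Consider first the logit law. We have $z_d=\log(\xi_{h_0}/\zeta)$, where $\zeta=\min_{h\in H}\xi_h/\pi_{dh}$. The variable $y_d$ reveals the ratios $r_h=\xi_h/(\pi_{dh}\zeta)\in[1,K]$ for $h\in R_d$, and it reveals that the other ratios exceed $K$. With $k=|R_d|$, the conditional density of $\zeta$ is thus proportional to $\zeta^{k-1}e^{-w\zeta}$, where

$$w=\sum_{h\in R_d}\pi_{dh}r_h+K\sum_{h\in H\setminus R_d}\pi_{dh}\le K\pi_d\le K^2.$$

Hence $\Pr(z_d>x)=(1-\psi)^k$, where $\psi=e^x/(w+e^x)$. The hazard rate is $k\psi$, which is at least $1/(2K^2)$ for $x\ge0$. The density is $k\psi(1-\psi)^k\le1-\psi\le we^{-x}$. Also, $\Pr(z_d>0)\le w$.

Under (A1), the joint density of $(y_d,z_d)$ is multiplied by a factor in $[1/K,K]$. Conditional densities, conditional probabilities, and hazard rates therefore change by a factor of at most $K^2$. □

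For $T\subseteq D$, let $f(T)$ be the maximum of $\mathbf V(\mu)-z(T)$ over the matchings that employ exactly $T$ and assign each $d\in T$ within $R_d$. The function $f$ is determined by the $y_d$. It is obtained from the $v_h$ by adding linear functions, restricting to intervals, and convolving. These operations preserve $M^\natural$-concavity (Murota 2003, Theorem 6.15). The set employed under $\mu[D']$ maximizes $f(T)+z(T)$ over $T\subseteq D'$.

Fix $D'$. For $x\in\mathbb R^D$ and $d\in D'$, define

$$W_{D'}(x)=\max_{T}\big[f(T)+x(T)\big],\qquad\theta_d(x)=\max_{T\not\ni d}\big[f(T)+x(T)\big]-\max_{T\ni d}\big[f(T)+x(T-d)\big],$$

where $T$ ranges over subsets of $D'$. The threshold $\theta_d$ is continuous and does not depend on $x_d$. It is nonnegative, because $f(T+d)\le f(T)$ by the definition of $z_d$. Doctor $d$ belongs to every maximizer if and only if $x_d>\theta_d(x)$. We use three further facts.

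**(P1)** The function $\theta_d$ is nondecreasing. This is the gross substitutes condition for $f$.

**(P2)** If $x\le x'$ and the maximizers at both points are unique, then the one at $x'$ has at least as many elements. This is the law of aggregate demand (Hatfield and Milgrom 2005).

Applied to the coordinate $x_d$, (P2) shows that the best set without $d$ is no larger than the best set with $d$. So $\theta_d$ has slope at most one in the direction $\mathbb 1^D$ at generic points. By continuity and (P1),

$$0\le\theta_d(x+r\mathbb 1^B)-\theta_d(x)\le r\qquad\text{for all }r\ge0.\tag{5}$$

**(P3)** For $d\in T\subseteq D'$, let $\theta^T_d(x)$ be the limit of $\theta_d(x)$ as the coordinates in $T$ tend to $+\infty$. It is continuous and nondecreasing, and it depends only on the coordinates outside $T$. By (P1), $\theta_d^T\ge\theta_d$. Moreover,

$$\big[x_d>\theta_d(x)\text{ for all }d\in T\big]\iff\big[x_d>\theta_d^T(x)\text{ for all }d\in T\big],$$

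and in that case $\theta_d(x)=\theta^T_d(x)$ for all $d\in T$. The implication from right to left is immediate. For the converse, (P1) shows that $T-d$ stays in every maximizer when $x_d$ is lowered. Hence both maxima defining $\theta_d(x)$ are attained by sets containing $T-d$.

Now fix $\bar r\in(0,1]$ and give the members of $B$ an employment bonus: $x(r)=z+r\mathbb 1^B$ for $0\le r\le\bar r$. The maximizers at $r=0$ and $r=\bar r$ are almost surely unique. At these two points, let $Z_{D'}(r)$ be the number of members of $B$ in the maximizer. Define

$$G(D')=\frac{W_{D'}(x(\bar r))-W_{D'}(x(0))}{\bar r},\qquad\Phi(D')=Z_{D'}(\bar r)-Z_{D'}(0).$$

By convexity of $W_{D'}$,

$$Z_{D'}(0)\le G(D')\le Z_{D'}(\bar r).\tag{6}$$

The marginal contribution of $d$ is

$$U_d(r)=W_{D'}(x(r))-W_{D'-d}(x(r))=\max\{x_d(r)-\theta_d(x(r)),0\}.$$

By (5),

$$G(D'-d)-G(D')=\frac{U_d(0)-U_d(\bar r)}{\bar r}\quad\begin{cases}\le0&\text{if }d\in B,\\ \in[0,1]&\text{if }d\notin B.\end{cases}\tag{7}$$

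Let $\Psi(D')=\sum_{d\in D'\setminus B}\big(U_d(0)-U_d(\bar r)\big)$. This is the total loss that the bonus inflicts on the other doctors.

**Claim 6.** *For every fixed $D'$,*

$$\mathbb E\,2^{\Phi(D')}\le e^{\bar r\beta(B)}\qquad\text{and}\qquad\mathbb E\,e^{\alpha\Psi(D')/4}\le e^{\bar r\beta(B)/2}.$$

*Proof of the first inequality.* Let $I$ be the set of members of $B$ who are employed at $\bar r$ but not at $0$. Then $\Phi(D')\le|I|$. Suppose that $T\subseteq I$. For each $d\in T$, (P3) gives

$$z_d+\bar r>\theta^T_d(x(\bar r))\ge\theta^T_d(z)\ge\theta_d(z)\ge z_d.$$

So $z_d$ lies in an interval of length $\bar r$ that is contained in $[-1,\infty)$ and is determined by the coordinates outside $T$. By Claim 5,

$$\mathbb E\,2^{|I|}=\sum_{T\subseteq B}\Pr(T\subseteq I)\le\prod_{d\in B}(1+\bar r\beta_d)\le e^{\bar r\beta(B)}.$$

*Proof of the second inequality.* Let

$$T(r)=\{d\in D'\setminus B:z_d>\theta_d(x(r))\}.$$

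This set shrinks as $r$ grows. Let $r_1<\dots<r_J$ be the points of $(0,\bar r]$ at which it changes, and put $r_0=0$ and $r_{J+1}=\bar r$. By (P2),

$$J\le|T(0)|-|T(\bar r)|\le\Phi(D').$$

Let $\Gamma_d(w)=-\log\Pr(z_d>w)$ be the cumulative hazard, and define

$$\Lambda_i=\sum_{d\in T(r_i)}\Big[\Gamma_d\big(\theta_d(x(r_{i+1}))\big)-\Gamma_d\big(\theta_d(x(r_i))\big)\Big],\qquad\Lambda=\sum_{i=0}^J\Lambda_i.$$

If every $\Gamma_d$ is replaced by the identity map, this sum becomes $\Psi(D')$. Thresholds are nonnegative, so Claim 5 gives $\Lambda\ge\alpha\Psi(D')$.

Fix $i$ and $T$, and condition on the coordinates of $z$ outside $T$. If $T\subseteq T(r)$, then on $[0,r]$ every maximizer contains $T$. On that interval, the path $T(\cdot)$ is then the one obtained by forcing $T$ to be employed. By (P3), the thresholds of its members do not depend on $(z_d)_{d\in T}$ either. Consequently, the event $\{J\ge i,\ T(r_i)=T\}$ is either empty or of the form

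$$\{z_d>\theta^T_d(x(r^*))\text{ for all }d\in T\}$$

for a constant $r^*$. On this event, $r_i=r^*$ and $\Lambda_0,\dots,\Lambda_{i-1}$ are constant.

Given this event, the probability that $T(r)=T$ equals $e^{-\chi(r)}$ for $r\in[r^*,\bar r]$, where

$$\chi(r)=\sum_{d\in T}\Big[\Gamma_d\big(\theta^T_d(x(r))\big)-\Gamma_d\big(\theta^T_d(x(r^*))\big)\Big].$$

The function $\chi$ is continuous and nondecreasing, and $\Lambda_i=\chi(r_{i+1})$. Hence the conditional expectation of $e^{\Lambda_i/2}\,2^{-\mathbb 1\{J>i\}}$ is

$$\int_0^{\chi(\bar r)}\tfrac12e^{w/2}e^{-w}\,dw+e^{\chi(\bar r)/2}e^{-\chi(\bar r)}=1.$$

Applying this for $i=0,1,\dots,n$, with the factors for $i>J$ set to one, yields $\mathbb E[e^{\Lambda/2}2^{-J}]=1$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\Lambda/4}\le(\mathbb E2^J)^{1/2}$. The first inequality completes the proof. □

Let $Q$ be the number of doctors in $B\setminus S$ who are employed under $\mu[D\setminus S]$ but not under $\mu[D]$. Let $Y=|\{d\in B\cap S:z_d>0\}|$.

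**Claim 7.** *Let $0<\delta\le\alpha/8$ and $\bar r=8\delta/\alpha$. Let $S$ contain each doctor with probability $1-e^{-\delta}$, independently of everything else. Then $\mathbb E\,e^{(Q+Y)/12}\le e^{\bar r\beta(B)}$.*

*Proof.* Remove doctors at independent exponential times with mean one. Let $D^\tau$ be the set remaining at time $\tau$, so that $D^\delta=D\setminus S$. Let $\Xi$ be the sum of the increments of $G$ caused by removals of doctors outside $B$ up to time $\delta$. By (7), $\Xi\ge0$ and $G(D\setminus S)-G(D)\le\Xi$.

Every incumbent employed under $\mu[D]$ is employed under $\mu[D\setminus S]$, and every employed doctor has $z_d>0$. Together with (6), this gives

$$Q\le Z_{D\setminus S}(0)-Z_D(0)+Y\le\Xi+\Phi(D)+Y.\tag{8}$$

Given $z$, the process $D^\tau$ is a finite Markov chain. Each possible increment of $\Xi$ occurs at rate one. By (7), these increments lie in $[0,1]$ and sum to $\Psi(D^\tau)/\bar r$. Since $e^w-1\le2w$ on $[0,1]$, the exponential martingale of this jump process gives

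$$\mathbb E\exp\Big(\Xi-\frac2{\bar r}\int_0^\delta\Psi(D^\tau)\,d\tau\Big)\le1.$$

Note that $2\delta/\bar r=\alpha/4$ and that $D^\tau$ is independent of $z$. By Cauchy–Schwarz, Jensen's inequality, and Claim 6,

$$\mathbb Ee^{\Xi/2}\le\Big(\frac1\delta\int_0^\delta\mathbb E\,e^{\alpha\Psi(D^\tau)/4}\,d\tau\Big)^{1/2}\le e^{\bar r\beta(B)}.$$

Claim 6 also gives $\mathbb Ee^{\Phi(D)/2}\le e^{\bar r\beta(B)}$. Claim 5 gives $\mathbb Ee^{Y/2}\le\prod_{d\in B}(1+\delta\beta_d)\le e^{\bar r\beta(B)}$. By (8), $(Q+Y)/12\le(\Xi+\Phi(D)+Y)/6$. Hölder's inequality finishes the proof. □

#### 5.1.5. Completion of the proof

The next claim is a case of the reverse hypercontractive inequality of Mossel et al. (2013). We include a short proof.

**Claim 8.** *Let $v$ have independent components, and let $v'$ be obtained by redrawing each component independently with probability $\rho\in(0,1)$. If $\psi$ is a positive function bounded away from $0$ and $\infty$, then*

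$$\mathbb E\log\mathbb E[\psi(v')\mid v]\ge\frac1\rho\log\mathbb E\,\psi(v)^\rho.$$

*Proof.* For $x>0$, we have

$$\log\big((1-\rho)x+\rho\big)-\frac{x^\rho-1}\rho+\rho(x-1)\ge0.$$

Indeed, the left side vanishes at $x=1$, and its derivative is $\frac{1-\rho}{(1-\rho)x+\rho}+\rho-x^{\rho-1}$. For $x\le1$, the derivative is at most $\rho(1-x^{\rho-1})\le0$, because $(1-\rho)x+\rho\ge x^{1-\rho}$. For $x\ge1$, it is at least $(1-\rho)/x+\rho-x^{\rho-1}\ge0$.

With one component, normalize $\mathbb E\psi=1$, substitute $x=\psi$, take expectations, and use $\log w\le w-1$. With several components, apply this case to the first one. The map $\psi\mapsto(\mathbb E_1\psi^\rho)^{1/\rho}$, where $\mathbb E_1$ integrates the first component, is concave. Hence moving the averaging over the other components outside this map can only decrease the value. The claim follows by induction. □

We return to unconditional expectations. Let $0<\delta\le1/(48K^8)$, and take $S$ and $\bar r=16K^4\delta$ as in Claim 7. Then $\bar r\beta_d\le1$ for all $d$. By Claim 7, (4), and (3),

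$$\mathbb Ee^{(Q+Y)/12}\le\mathbb Ee^{\bar r\beta(B)}\le\exp\Big(2\bar r\sum_d\beta_d\Pr(d\in B)\Big)\le\exp(384K^{12}\delta m).\tag{9}$$

Let $X=|(\mu[D\setminus S]\triangle\mu[D])\cap A|$. Each pair counted by $X$ that involves an incumbent is left or entered in a relevant move. At most $Y$ such pairs involve doctors in $S$. Hence $X\le2N+Y$. Moreover, a relevant move to $h_0$ is made by a member of $B$, so $N_0\le Q$.

Put $\gamma=\kappa(1-e^{-1/12})\le1/12$. Then

$$\frac{\gamma X}{2}\le\Big(\gamma N-\frac{N_0}{12}\Big)+\frac{Q+Y}{12}.$$

Claim 4, (9), and Cauchy–Schwarz give $\mathbb Ee^{\gamma X/4}\le\exp(192K^{12}\delta m)$.

Now redraw the valuations of the doctors in $S$. Let $\mu$ and $\mu'$ be the maximizers before and after, and define $X'$ as $X$ for the new profile. The matching $\mu[D\setminus S]$ is unchanged, so $\varphi(\mu')-\varphi(\mu)\le X+X'$. Also, $X'$ has the same law as $X$. With $c=\gamma/8$, Cauchy–Schwarz yields

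$$\mathbb Ee^{c(\varphi(\mu')-\varphi(\mu))}\le\exp(192K^{12}\delta m).$$

Apply Claim 8 with $\psi=e^{c\varphi}$ and $\rho=1-e^{-\delta}\ge\delta/2$. By Jensen's inequality,

$$\log\mathbb Ee^{\rho c(\varphi(\mu)-\mathbb E\varphi(\mu))}\le\rho\,\mathbb E\log\mathbb E\big[e^{c(\varphi(\mu')-\varphi(\mu))}\mid v\big]\le384K^{12}\rho^2m.$$

The same holds for $-\varphi$. Varying $\delta$, we obtain a constant $C_1$, polynomial in $K$, such that

$$\log\mathbb Ee^{w(\varphi(\mu)-\mathbb E\varphi(\mu))}\le C_1w^2m\qquad\text{for }|w|\le1/C_1.$$

Take $w=\min\{\sqrt{x/(C_1m)},\,1/C_1\}$. By Markov's inequality, each tail beyond $2x/w$ has probability at most $e^{-x}$. Since $2x/w\le2\sqrt{C_1mx}+2C_1x$, the theorem follows. □

### 5.2. Proof of Theorem 2

By (A1), valuations have finite means, so $F$ is finite and convex. For any rule or lottery $\nu$,

$$F(\lambda)\ge\mathbb E\mathbf V(\nu)+\sum_j\lambda_j\mathbb Eg_j(\nu).\tag{10}$$

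Strict feasibility therefore makes $F$ coercive on $\mathbb R^q_+$, and a minimizer exists.

For each $\lambda$, the maximizer $\mu^\lambda$ of $L(\cdot,\lambda)$ is almost surely unique. By dominated convergence, $\nabla F(\lambda)=\mathbb Eg(\mu^\lambda)$. The first-order conditions at $\lambda^*$ are the first assertion of (i). They imply $F(\lambda^*)=\mathbb E\mathbf V(\mu^*)$, and (10) gives the second assertion.

For (ii), apply Theorem 1 to each $g_j$, with $A=A_j$ and $x=\log(2q/\varepsilon)$. With probability at least $1-\varepsilon$, every $g_j(\mu^*)$ is within $\Delta_j$ of its mean. That mean is nonnegative, and it is zero if $\lambda^*_j>0$. □

### 5.3. Proof of Theorem 3

Call a matching an **$\eta$-maximizer** if its value of $\mathbf V+t$ is within $\eta$ of the maximum. The next claim combines Proposition 1 with an isolation argument in the style of Beier and Vöcking (2006) and Röglin and Teng (2009).

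**Claim 9.** *Suppose that the market is $K$-regular at $t$. Let $k\ge1$ be an integer and let $\eta,w>0$. Except with probability*

$$(2K|\Omega|\eta)^k+(3|\Omega|)^ke^{k-\kappa w/2},$$

*every $\eta$-maximizer differs from the maximizer in the assignments of at most $k+2w$ doctors.*

*Proof.* Absorb $t$ as before. For $S\subseteq D$ and $\sigma:S\to\bar H$, let $\mu^\sigma$ be the best matching that extends $\sigma$. We first show that, except with probability $(2K|\Omega|\eta)^k$, every $\eta$-maximizer $\nu$ has this form with $|S|\le k$.

Start with the maximizer $\mu_0$. While $\mu_{i-1}\ne\nu$, choose $\omega_i\in\mu_{i-1}\triangle\nu$ and require that $\omega_i$ be present or absent as it is in $\nu$. Let $\mu_i$ be the best matching that meets the first $i$ requirements. The pairs $\omega_i$ are distinct, and every $\mu_i$ is an $\eta$-maximizer. If the procedure stops in fewer than $k$ steps, then $\nu=\mu^\sigma$, where $\sigma$ is the restriction of $\nu$ to the doctors in those pairs.

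There are at most $(2|\Omega|)^k$ sequences of $k$ requirements. Fix one that can arise. Subject to its first $i-1$ requirements, let $I_i$ be the best value with $\omega_i$ present minus the best value with $\omega_i$ absent. If the procedure produces this sequence, then $|I_i|\le\eta$ for all $i$. Write $v_\omega=v_d(h)$ for $\omega=(d,h)$. The difference $I_i-v_{\omega_i}$ does not depend on $v_{\omega_1},\dots,v_{\omega_i}$.

At the cost of a factor $K^k$, give the doctors in these pairs their logit laws. Condition on the other doctors' valuations, and on all exponential variables except those attached to $\omega_1,\dots,\omega_k$. The $v_{\omega_i}$ are then independent, with densities at most $1/e$. Integrating in the order $i=1,\dots,k$ shows that the sequence arises with probability at most $(K\eta)^k$. This proves the first assertion.

Next fix $(S,\sigma)$ with $|S|\le k$. There are at most $(3|\Omega|)^k$ choices. Neither $\mu^\sigma$ nor $\mu[D\setminus S]$ depends on the valuations in $S$. Replace these by valuations that have densities and are so extreme that each $d\in S$ chooses $\sigma(d)$ at all possible shadow salaries. Then $\mu[D]=\mu^\sigma$. By Proposition 1, $\mu^\sigma$ differs from $\mu[D\setminus S]$ on more than $w$ doctors outside $S$ with probability at most $e^{k-\kappa w/2}$.

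The maximizer $\mu_0$ is itself the best extension of its restriction to $S$. Outside the exceptional events, both $\nu$ and $\mu_0$ therefore differ from the same matching $\mu[D\setminus S]$ on at most $w$ doctors outside $S$. □

We now prove the theorem. Put

$$M=3K|\Omega|q(1+\bar\lambda)/\varepsilon,\qquad\eta=M^{-3},\qquad k=3q,\qquad w=\frac{24q\log M}{\kappa}.$$

Choose a grid of at most $M^{4q}$ points in $[0,\bar\lambda]^q$ such that every point of the box is within $\eta/(2qn)$ of a grid point in the maximum norm. Since $|a_j(\mu)|\le n$, every equilibrium matching at $\lambda$ is an $\eta$-maximizer at that grid point.

Apply Claim 9 at all grid points. The total exceptional probability is at most

$$M^{4q}\big(M^{-6q}+M^{6q}M^{-12q}\big)=2M^{-2q}\le\varepsilon/4.$$

Outside this event, every equilibrium matching at every $\lambda$ in the box differs from the maximizer at the associated grid point in at most $2(k+2w)\le C\ell$ pairs. This proves (i).

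For (ii), the optimality condition for the convex function $\max_\mu L(\mu,\cdot)$ provides a convex combination $\bar g$ of the vectors $g(\mu)$, taken over the equilibrium matchings at $\lambda$. It satisfies $\bar g_j\ge0$ and $\lambda_j\bar g_j=0$ for all $j$. By (i), every equilibrium matching satisfies $|g_j(\mu)-\bar g_j|\le C\ell$.

For (iii), exclude the same event for the second profile. Then apply Theorem 1 to each $a_j$, at each grid point and each profile, with $m\le n$ and $x=\log(16qM^{4q}/\varepsilon)\le C\ell$. This excludes a further probability of at most $\varepsilon/4$.

Let $\mu$ and $\mu'$ be equilibrium matchings at the same $\lambda$ under the two profiles. Comparing each with the maximizer at the associated grid point gives

$$|g_j(\mu)-g_j(\mu')|\le C(\sqrt{n\ell}+\ell).$$

This proves (iii). None of the excluded events depends on $b$. □
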